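# A Forward-Backward Splitting Method with Randomized Lazy Evaluation for Sparsity-Preserving Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online convex optimization with sparse gradients and a convex regularizer. Lazy evaluation makes the cost of an iteration depend on the number of nonzeros in the gradient. Known schemes, however, need a regularizer that splits over components or blocks, or that has one of a few special forms.

We replace this requirement by one condition: setting a component to zero never increases the regularizer. For every such regularizer, we give a randomized method that changes at most two components per gradient nonzero, in the amortized sense, and takes no proximal step. For gradients of norm at most $G$ and comparators of norm at most $D$, its expected regret is at most $\sqrt2\,DG\sqrt T$. This is within a factor $\sqrt2$ of optimal.

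The method needs only samples from a subgradient or separating hyperplane. We produce a sample in logarithmic time for the $k$-support norm and for overlapping group norms with bounded overlap. Given a bound $s$ on the gradient sparsity, a variant with regret $\mathcal O(DG\sqrt T)$ handles SLOPE in $\mathcal O(s\log n)$ amortized time per iteration. It handles any Lipschitz regularizer in the class with that many function values. Under the online matrix-vector conjecture, the condition on the regularizer cannot be dropped.

**Keywords:** online optimization; regret analysis; lazy evaluation; structured sparsity

## 1 Introduction

Regularized learning from a stream of samples leads to the problem

$$\min\quad\sum_{t=1}^T\{f_t(x)+r(x)\},\tag{1}$$

where each $f_t:\mathbb R^n\to\mathbb R$ is convex and $r:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and convex. Infinite values of $r$ encode constraints. An online method outputs $x_t$ and then receives $g_t\in\partial f_t(x_t)$. Its regret against a comparator $u$ is

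$$R(T,u)=\sum_{t=1}^T\{f_t(x_t)+r(x_t)-f_t(u)-r(u)\}.\tag{2}$$

We are interested in the following situation.

(i) The functions $f_t$ arrive one at a time.

(ii) The support $I_t$ of $g_t$ is small, so that $N=\sum_t|I_t|$ is far below $nT$.

(iii) Setting a component of $x$ to zero never increases $r(x)$.

The forward-backward splitting method (FOBOS) [10] attains regret $\mathcal O(\sqrt T)$, but its proximal step visits all $n$ components. Lazy evaluation avoids this by postponing the step and merging the postponed steps in closed form [10, 17, 19, 25]. Togari and Yamashita [24] apply the merged step only on $I_t$. They prove regret $\mathcal O(\sqrt T)$ when $r$ is decomposable, its proximal steps can be merged, and every component occurs at least once in every $K$ iterations.

Many regularizers of structured sparsity are not decomposable. Examples are overlapping and hierarchical group norms [15], SLOPE [5], the $k$-support norm [1], and norms built from submodular functions [3]. For these, one change in the gradient can alter the proximal step on many components. All of them satisfy (iii).

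We propose a method, RL-FOBOS, that treats $r$ by withdrawing earlier gradient entries at random. The withdrawal rates make $r$ act correctly in expectation. No more entries can be withdrawn than were inserted, and this bounds both the work and the added variance. The results are as follows.

**Regret.** For every $r$ satisfying (iii), the method makes at most $2N$ changes of single components. If $\|g_t\|\le G$ and $\|u\|\le D$, its expected regret is at most $\sqrt2DG\sqrt T$. The bound does not involve $n$, $K$, or a Lipschitz constant of $r$. Another version needs only a bound on the gradient entries and has no stepsize (Theorem 1, Corollaries 1 and 2).

**Cost.** After initialization, the total costs are as follows (Theorems 2 and 3).

| Regularizer | Total cost |
|---|---|
| Groups of any size, each component in at most $\Delta$ groups | $\mathcal O((T+N)\Delta\log(n\Delta))$ time |
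| $k$-support norm | $\mathcal O((T+N)\log n)$ time |
| SLOPE with arbitrary weights | $\mathcal O(sT\log n)$ time |
| Norm of a nondecreasing submodular $F$ | $\mathcal O(sT\log n)$ time and values of $F$ |
| Any finite Lipschitz $r$ satisfying (iii) | $\mathcal O(sT\log n)$ values of $r$ |

The last three rows assume a known bound $|I_t|\le s$ and have the constant $3/2$ in place of $\sqrt2$. The last row adds an arbitrarily small term to the regret. The first four rows also hold for the corresponding norm balls.

**Limits.** Assume the online matrix-vector conjecture. Then the factor $\Delta$ is nearly necessary for group constraints. Without (iii), even constraints on two variables with bounded overlap need time $n^{1/2-o(1)}$ per operation (Theorem 4).

Section 2 describes the class of regularizers, and Section 3 gives the method. Section 4 bounds its regret, and Section 5 studies its cost. Section 6 concludes.

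We write $x^{(i)}$ for a component, $e_i$ for a unit vector, $\|\cdot\|$ for the Euclidean norm and $\|x\|_0$ for the number of nonzeros. We assume $n\ge2$. Running times count real arithmetic, elementary functions and uniform random numbers at unit cost, and exclude the computation of $g_t$.

The closest earlier methods are the following. Duchi et al. [9] treat the $\ell_1$ ball in logarithmic time per nonzero. Pedregosa et al. [22] treat overlapping groups in smooth finite sums, but update every group that the gradient touches. Nesterov [21] maintains function values in trees when the subgradients are sparse. Sampling one component of a subgradient $w$ is used in [2, 7, 8]. With one sample per iteration, its second moment is $\|w\|_1^2$, which can be $n\|w\|^2$.

Some ingredients are borrowed. Charging decreases to earlier increases is standard; see, e.g., [4]. Our random choice of the next step is that of Gillespie [12], and its rates resemble the Harmonic algorithm [23]. Randomized rounding in online learning appears in [13]. To our knowledge, the withdrawal rule and Theorem 1 are new.

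## 2 Preliminaries

### 2.1 Sparsity-Preserving Regularizers

We call $r$ *sparsity-preserving* if it has the following property.

**Property 1.** *$r(x-x^{(i)}e_i)\le r(x)$ for all $x$ and $i$.*

Such an $r$ is minimized at $0$, and we normalize $r(0)=0$. Every convex function that is invariant under sign changes of components has Property 1. So does every decomposable convex function minimized at $0$, and the class is closed under sums. The next lemma, a case of a classical invariance criterion [6], explains the name.

**Lemma 1.** *A closed proper convex $r$ has Property 1 if and only if, for every $\alpha>0$, the map $\operatorname{prox}_{\alpha r}$ keeps zero components equal to zero.*

*Proof.* Suppose that Property 1 holds and $z^{(i)}=0$. Zeroing a nonzero $i$th component of any point brings it closer to $z$ and does not increase $r$. Hence $\operatorname{prox}_{\alpha r}(z)^{(i)}=0$.

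Conversely, let $r(x)<\infty$, $z=x-x^{(i)}e_i$ and $p=\operatorname{prox}_{\alpha r}(z)$. Since $p^{(i)}=0$ and $(z-p)/\alpha\in\partial r(p)$,

$$r(x)\ge r(p)+\langle z-p,x-p\rangle/\alpha=r(p)+\|z-p\|^2/\alpha .$$

As $r$ has an affine minorant, $p\to z$ when $\alpha\to0$. Lower semicontinuity gives $r(z)\le r(x)$. □

The method accesses $r$ through cuts. A *cut at $y$* is a nonzero pair $(w,\beta)\in\mathbb R^n\times\{0,1\}$ with these properties:

(a) For each $i$, either $w^{(i)}=0$ or $w^{(i)}y^{(i)}>0$.

(b) If $\beta=1$, then $r(y)<\infty$ and $w\in\partial r(y)$.

(c) If $\beta=0$, then $\langle w,y-u\rangle\ge0$ for all $u\in\operatorname{dom}r$.

**Lemma 2.** *If $r$ has Property 1, then a cut exists at every $y$. If $r$ is finite, there is one with $\beta=1$.*

*Proof.* Let $P_J$ zero the components outside $J$. Property 1 gives $r(P_Ju)\le r(u)$. Let $J$ be the support of $y$, and let $E$ be the range of $P_J$.

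Suppose that $y$ is an interior point of $E\cap\operatorname{dom}r$ relative to $E$. Take a subgradient $w\in E$ of $r|_E$ at $y$. Then

$$r(u)\ge r(P_Ju)\ge r(y)+\langle w,u-y\rangle\quad\text{for all }u,$$

so $w\in\partial r(y)$. The choice $u=y-y^{(i)}e_i$ gives $w^{(i)}y^{(i)}\ge0$. Since $w\in E$, the pair $(w,1)$ is a cut.

Otherwise, there is a nonzero $z\in E$ with $\langle z,u\rangle\le\langle z,y\rangle$ on $E\cap\operatorname{dom}r$. Taking $u=0$ shows that $J'=\{i:z^{(i)}y^{(i)}>0\}$ is nonempty. Put $w=P_{J'}z$. For $u\in\operatorname{dom}r$,

$$\langle w,u\rangle=\langle z,P_{J'}u\rangle\le\langle z,y\rangle\le\langle w,y\rangle .$$

Thus $(w,0)$ is a cut. □

### 2.2 Methods without a Regularizer

A *base method* stores $\theta,S\in\mathbb R^n$, initially zero, and proposes the point $y$ with $y^{(i)}=\varphi(\theta^{(i)},S^{(i)})$. To *feed* it a vector $v$ means to set

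$$\theta\leftarrow\theta-v,\qquad S^{(i)}\leftarrow S^{(i)}+(v^{(i)})^2 .$$

Only the components in the support of $v$ change.

**Assumption 1.** *The function $\varphi$ is continuous, and $\varphi(\theta,S)$ is either zero or has the sign of $\theta$.*

The choice $\varphi(\theta,S)=\alpha\theta$ is the online gradient method [26]. Let $y_j$ be its point just before $v_j$ is fed. Expanding $\|y_{j+1}-u\|^2$ and summing gives

$$\sum_j\langle v_j,y_j-u\rangle\le\frac{\|u\|^2}{2\alpha}+\frac\alpha2\sum_j\|v_j\|^2.\tag{3}$$

## 3 FOBOS with Randomized Lazy Evaluation

The method adds one counter $m^{(i)}$ per component. We regard $\theta^{(i)}$ as the sum of $m^{(i)}$ equal entries. A forward step adds entries, and a backward step withdraws one.

**Algorithm 1** FOBOS with Randomized Lazy Evaluation (RL-FOBOS)

**Step 0:** Set $\theta=S=m=0$ and $t=1$.

**Step 1:** Take a cut $(w,\beta)$ at the current point $y$. Let

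$$\rho_i=\begin{cases}m^{(i)}w^{(i)}/\theta^{(i)}&\text{if }w^{(i)}\ne0,\\0&\text{otherwise,}\end{cases}\qquad Z=\beta+\sum_i\rho_i .$$

With probability $\rho_i/Z$, go to **Step 2** with index $i$. With probability $\beta/Z$, go to **Step 3**.

**Step 2 (backward):** Feed $v=(\theta^{(i)}/m^{(i)})e_i$, decrease $m^{(i)}$ by one, and return to **Step 1**.

**Step 3 (forward):** Output $x_t=y$ and receive $g_t$. Feed $v=g_t$, and increase $m^{(i)}$ by one for each $i\in I_t$. Stop if $t=T$. Otherwise, increase $t$ and return to **Step 1**.

Both steps preserve the implication $m^{(i)}=0\Rightarrow\theta^{(i)}=0$. If $w^{(i)}\ne0$, then $w^{(i)}$, $y^{(i)}$ and $\theta^{(i)}$ have the same sign. Hence $\rho_i>0$ in that case, and $Z>0$.

For $\varphi=\alpha\theta$, Step 2 multiplies $y^{(i)}$ by $1-1/m^{(i)}$. Unlike the method of [24], Algorithm 1 may change components outside $I_t$. The vector $x_t$ is stored explicitly, while $w$ need never be written out.

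We also use a *lattice variant* with a unit $q>0$. Its Step 3 rounds each component of $g_t$ at random to an adjacent multiple of $q$, preserving the mean. It feeds the rounded vector $\tilde g_t$ and sets $m^{(i)}=|\theta^{(i)}|/q$. Every backward step then has size $q$, and $\rho_i=|w^{(i)}|/q$.

## 4 Regret Bound of RL-FOBOS

We analyze the method under the following assumption.

**Assumption 2.** *(i) The function $r$ is proper and convex and has Property 1.*

*(ii) $\|g_t\|_\infty\le G$ on every run.*

*(iii) The comparator $u\in\operatorname{dom}r$ is fixed in advance. The loss $f_t$ may depend on $x_t$ and on all earlier random choices.*

When the losses are fixed in advance, $u$ may be a solution of (1). We index the passes through Step 1 by $j$, and write $y_j$ and $v_j$ for the point and the vector fed in pass $j$. Let $V^{(i)}=\sum_t(g_t^{(i)})^2$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties.*

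*(a) On every run, all $x_t$ lie in $\operatorname{dom}r$ and there are at most $N$ backward steps. Moreover, $\|v_j\|_\infty\le G$ and $\sum_j(v_j^{(i)})^2\le2V^{(i)}$ for every $i$.*

*(b) Its expected regret is at most that of the base method on the linear losses $v_j$:*

$$\mathrm E\,R(T,u)\le\mathrm E\sum_j\langle v_j,y_j-u\rangle.\tag{4}$$

*(c) If $r-\lambda\|\cdot\|_1$ also has Property 1 for some $\lambda>0$, then $\mathrm E\sum_t\|x_t\|_0\le\lambda^{-1}\,\mathrm E\sum_t\|g_t\|_1$.*

Thus adding $r$ costs the base method only a doubling of the squared gradients, component by component. The proof has a deterministic part and a probabilistic part.

**Lemma 3.** *Fix $i$. On every run, there are at most $|\{t:i\in I_t\}|$ backward steps with index $i$. Each has $|v^{(i)}|\le G$, and*

$$\sum_{\rm backward}|v_j^{(i)}|\le\sum_t|g_t^{(i)}|,\qquad\sum_{\rm backward}(v_j^{(i)})^2\le V^{(i)} .$$

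*Proof.* Drop the index $i$, and read $0/0$ as $0$. The quantities $m$, $|\theta|$ and $\theta^2/m$ are nonnegative and start at zero.

A backward step with $v=\theta/m$ lowers them by exactly $1$, $|v|$ and $v^2$, respectively. A forward step with entry $g\ne0$ raises them by at most $1$, $|g|$ and $g^2$. The last bound is the Cauchy–Schwarz inequality

$$\frac{(\theta-g)^2}{m+1}\le\frac{\theta^2}{m}+g^2 .$$

The total decrease of each quantity is at most its total increase, which proves the three bounds on totals. Both steps preserve $|\theta|\le Gm$, so $|v|\le G$. □

Let $\mathcal F_j$ be the history up to the random choice in pass $j$, including the cut. Define

$$\xi_j=\begin{cases}r(y_j)-r(u)&\text{if pass $j$ is forward,}\\-\langle v_j,y_j-u\rangle&\text{if pass $j$ is backward,}\end{cases}$$

and put $\xi_j=0$ after termination.

**Lemma 4.** *$\mathrm E[\xi_j\mid\mathcal F_j]\le0$.*

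*Proof.* The expected backward vector is

$$\sum_{i:\rho_i>0}\frac{\rho_i}{Z}\,\frac{\theta^{(i)}}{m^{(i)}}\,e_i=\frac wZ.\tag{5}$$

If $\beta=1$, the conditional expectation of $\xi_j$ is therefore

$$\{r(y_j)-r(u)-\langle w,y_j-u\rangle\}/Z,$$

which is nonpositive because $w\in\partial r(y_j)$. If $\beta=0$, it is $-\langle w,y_j-u\rangle/Z\le0$. □

*Proof of Theorem 1.* A forward step requires $\beta=1$, so $r(x_t)<\infty$. The rest of (a) is Lemma 3.

Convexity of $f_t$ gives, on every run,

$$R(T,u)\le\sum_j\langle v_j,y_j-u\rangle+\sum_j\xi_j.\tag{6}$$

There are at most $(n+1)T$ passes, and the $v_j$ and $y_j$ are uniformly bounded. Since $r\ge0$, the $\xi_j$ are uniformly bounded below. We may therefore take expectations in (6), and Lemma 4 gives (b).

For (c), let $\beta=1$ and $y^{(i)}\ne0$. Then

$$w^{(i)}y^{(i)}\ge r(y)-r(y-y^{(i)}e_i)\ge\lambda|y^{(i)}|,$$

so $\|w\|_1\ge\lambda\|y\|_0$. The conditional expected contribution of this pass to $\lambda\sum_t\|x_t\|_0$ is $\lambda\|y\|_0/Z$. Its conditional expected contribution to $\sum_{\rm backward}\|v_j\|_1$ is $\|w\|_1/Z$, which is at least as large. Passes with $\beta=0$ contribute only to the second sum. Lemma 3 now gives (c). □

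We now apply the theorem to two base methods.

**Corollary 1.** *Let Assumption 2 hold with $\|g_t\|\le G$ and $\|u\|\le D$, and let $\varphi=\alpha\theta$.*

*(a) For $\alpha=D/(G\sqrt{2T})$, we have $\mathrm E\,R(T,u)\le\sqrt2\,DG\sqrt T$.*

*(b) Suppose also that $\|x\|\le D$ and $r(x)\le GD$ on $\operatorname{dom}r$. With the same $\alpha$ and probability at least $1-\delta$,*

$$R(T,u)\le DG\sqrt T\,\big(\sqrt2+8\sqrt{\log(1/\delta)}\big).$$

*(c) If $|I_t|\le s$, the lattice variant with $q=G/\sqrt s$ and $\alpha=2D/(3G\sqrt T)$ takes at most $2sT$ backward steps, and $\mathrm E\,R(T,u)\le\frac32DG\sqrt T$.*

*Proof.* Part (a) follows from (3), (4) and $\sum_j\|v_j\|^2\le2G^2T$.

(b) Backward steps decrease $\|y\|$, so $\|y_j\|\le D+\alpha G\le2D$. Hence $|\xi_j|\le3DG$, and Lemma 3 gives $\sum_j\xi_j^2\le10D^2G^2T$. We use the inequality

$$e^{z-z^2}\le1+z\qquad(z\ge-1/2).\tag{7}$$

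For $0<\eta\le1/(6DG)$, this inequality and Lemma 4 give $\mathrm E\exp\sum_j(\eta\xi_j-\eta^2\xi_j^2)\le1$. Put $\ell=\log(1/\delta)$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_j\xi_j\le10\eta D^2G^2T+\ell/\eta .$$

If $\ell\le T$, take $\eta=\sqrt{\ell/T}/(6DG)$ and use (3) and (6). If $\ell>T$, the trivial bound $R(T,u)\le3DGT$ suffices.

(c) Each backward step lowers $\|\theta\|_1$ by $q$, so there are at most $\sum_t\|\tilde g_t\|_1/q$ of them. We have $\|g_t\|_1\le\sqrt sG=sq$. Hence $\|\tilde g_t\|_1\le2sq$ always, and $\mathrm E\|\tilde g_t\|_1\le sq$. Also $\mathrm E\|\tilde g_t\|^2\le G^2+sq^2/4$. It follows that

$$\mathrm E\sum_j\|v_j\|^2\le\tfrac54G^2T+sTq^2=\tfrac94G^2T .$$

Lemma 4 is unchanged, and (6) gains only the mean-zero terms $\langle g_t-\tilde g_t,x_t-u\rangle$. Thus (4) holds, and (3) completes the proof. □

No method can guarantee less than $DG\sqrt T$ when $n\ge T$. To see this, let $r$ be the indicator of the ball of radius $D$, and take linear losses with $g_t=\pm Ge_t$ and independent uniform signs. Every method has expected loss zero, while the best point of the ball has loss $-DG\sqrt T$.

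Togari and Yamashita [24] leave open how to choose the stepsize in advance. For RL-FOBOS, the stepsize can be removed by using the potential of Koolen and van Erven [16]. The integral below has a closed form in terms of the error function.

**Corollary 2.** *Let Assumption 2 hold, and let*

$$\varphi(\theta,S)=\frac{G^2}{n}\int_{-1/(2G)}^{1/(2G)}\eta\,e^{\eta\theta-\eta^2S}\,d\eta .$$

*Then, with $\Lambda_i=\log(e+24nT|u^{(i)}|)$,*

$$\mathrm E\,R(T,u)\le G+4\sum_i|u^{(i)}|\Big(\mathrm E\sqrt{(2V^{(i)}+4G^2)\Lambda_i}+G\Lambda_i\Big).$$

*Proof.* Assumption 1 holds by symmetry of the interval. Fix a component and drop its index. Let $\Phi$ be the expression defining $\varphi$ without the factor $\eta$. Then $\Phi(0,0)=G/n$, and (7) gives

$$\Phi(\theta-v,S+v^2)\le\Phi(\theta,S)-v\varphi(\theta,S).$$

The regret of the base method in this component is thus at most $G/n+|u||\theta|-\Phi(\theta,S)$, evaluated at the final $\theta$ and $S$. If $u=0$, we are done.

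Otherwise, put $H^2=S+4G^2\le6G^2T$ and $\mu=\min\{\sqrt\Lambda/H,\,1/(2G)\}$, so that $\mu\ge1/H$. Restrict the integral to those $\eta$ with the sign of $\theta$ and $\mu-1/(2H)\le|\eta|\le\mu$. This gives

$$\Phi\ge\frac{G^2}{2nH}\,e^{\mu|\theta|/2-\mu^2S}.$$

For $a,b>0$ and all real $z$, we have $|u|z-ae^{bz}\le(|u|/b)\log(|u|/(ab))$. Therefore

$$|u||\theta|-\Phi\le2|u|(\mu H^2+\Lambda/\mu)\le4|u|(H\sqrt\Lambda+G\Lambda).$$

Sum over the components and apply Theorem 1. □

RL-FOBOS is also a stochastic gradient method. Let the $f_t$ be independent and identically distributed with finite mean $f$, and let $\bar x$ be the average of the $x_t$. Under the hypotheses of Corollary 1(a), Jensen's inequality gives

$$\mathrm E[f(\bar x)+r(\bar x)]-f(u)-r(u)\le\sqrt2DG/\sqrt T .$$

Storing the time of each component's last change maintains $\bar x$ at constant cost per change.

## 5 Computational Cost

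It remains to carry out Step 1 quickly. We assume that $\varphi$ takes constant time to evaluate.

### 5.1 Structured Regularizers

Put $c_i=m^{(i)}/|\theta^{(i)}|$, with $c_i=0$ if $\theta^{(i)}=0$. Then $\rho_i=c_i|w^{(i)}|$. A *sampler* is a data structure with two operations:

- It changes one pair $(y^{(i)},c_i)$.
- For some cut at $y$, it returns $\beta$ and $\sum_i\rho_i$. If this sum is positive, it also returns an index drawn proportionally to $\rho_i$.

By Theorem 1(a), Algorithm 1 needs at most $2N$ changes and $T+N$ draws.

Samplers can be combined. For $r_1+r_2$, add the two vectors $w$ if both cuts have $\beta=1$, and otherwise use a cut with $\beta=0$. For a constraint $h(x)\le b$, with $h$ finite and $b\ge h(0)$, take a cut $(w,1)$ of $h$. Use $(0,1)$ if $h(y)\le b$, and $(w,0)$ otherwise. This requires the value $h(y)$, which all the samplers below maintain.

A *monotone network* is a directed acyclic graph whose leaves have the values $\max\{x^{(i)},0\}$ and $\max\{-x^{(i)},0\}$. Every other node applies a convex nondecreasing function $\mathbb R_+^2\to\mathbb R_+$ to two earlier nodes. The value and a nonnegative subgradient of that function must be computable in constant time. The network has *reach* $\tau$ if at most $\tau$ nodes can be reached from the leaves of any one component. Its output is convex and has Property 1.

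For a nondecreasing submodular $F$ with $F(\emptyset)=0$, define [3]

$$h_F(x)=\max\Big\{\sum_iz^{(i)}|x^{(i)}|\ :\ z\ge0,\ \sum_{i\in A}z^{(i)}\le F(A)\text{ for all }A\Big\}.$$

SLOPE with weights $\lambda_1\ge\dots\ge\lambda_n\ge0$ is the case $F(A)=\lambda_1+\dots+\lambda_{|A|}$.

**Theorem 2.** *Let $r$ be one of the following functions, or the indicator of a nonempty sublevel set of it. Initialization takes $\mathcal O(n\tau)$ time in (a) and $\mathcal O(n)$ time in (b) and (c). The remaining cost is as follows.*

*(a) For a monotone network of reach $\tau$, Algorithm 1 takes $\mathcal O((T+N)\tau)$ time.*

*(b) For the $k$-support norm, Algorithm 1 takes $\mathcal O((T+N)\log n)$ time.*

*(c) For $h_F$, the lattice variant of Corollary 1(c) takes $\mathcal O(sT\log n)$ time and evaluations of $F$. Each evaluated set is passed as a prefix of a stored array.*

*Proof.* (a) We associate a vector $w_a$ with each node $a$. A leaf with positive value has $w_a=e_i$ or $w_a=-e_i$, according to its type. A leaf with value zero has $w_a=0$. If $a$ has inputs $b,b'$ and its function has the subgradient $(p,p')\ge0$, put

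$$w_a=pw_b+p'w_{b'} .$$

By induction, $w_a$ is a subgradient at $y$ of the function computed at $a$, and it has the sign pattern of a cut. No cancellation occurs, so $W_a=\sum_ic_i|w_a^{(i)}|$ satisfies $W_a=pW_b+p'W_{b'}$.

We store only the value, $p$, $p'$ and $W_a$ at each node. A change recomputes at most $\tau$ nodes in a precomputed topological order. For a draw, start at the output and move from $a$ to $b$ with probability $pW_b/W_a$, and otherwise to $b'$. By induction, the walk ends at component $i$ with probability proportional to $c_i|w^{(i)}|$. It visits at most $\tau$ nodes.

(b) The $k$-support norm $h$ is dual to the norm given by [1]

$$\|z\|_*^2=\max\Big\{\sum_i\gamma_i(z^{(i)})^2:\gamma\in[0,1]^n,\ \sum_i\gamma_i\le k\Big\}.$$

At $y=0$, use $w=0$. If $0<\|y\|_0\le k$, put $\nu=0$. Otherwise, let $\nu>0$ solve $\sum_i\min\{1,|y^{(i)}|/\nu\}=k$. On the support of $y$, set

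$$z^{(i)}=\operatorname{sgn}(y^{(i)})\max\{|y^{(i)}|,\nu\},\qquad\gamma_i=y^{(i)}/z^{(i)},$$

and set both to zero elsewhere.

This $\gamma$ attains the maximum defining $\|z\|_*^2$. Indeed, it equals one where $|z^{(i)}|>\nu$, and it places the remaining weight where $|z^{(i)}|=\nu$. Hence $\langle z,y\rangle=\|z\|_*^2$. For any $z'$, the Cauchy–Schwarz inequality gives

$$\langle z',y\rangle=\sum_i\gamma_iz'^{(i)}z^{(i)}\le\|z'\|_*\|z\|_* .$$

So $h(y)=\|z\|_*$, and $(z/\|z\|_*,1)$ is a cut.

Keep the nonzero $|y^{(i)}|$ in a balanced search tree with subtree sums of $1$, $|y^{(i)}|$, $|y^{(i)}|^2$, $c_i$ and $c_i|y^{(i)}|$. The left side of the equation for $\nu$ is monotone, so one descent finds $\nu$. The sums above and below $\nu$ give $h(y)$ and $\sum_i\rho_i$, and a further descent draws an index.

(c) Here $|y^{(i)}|=\alpha qm^{(i)}$. Keep the components in an array sorted by decreasing $m^{(i)}$, and let $A_l$ be its first $l$ entries. By Edmonds' greedy theorem [11], the maximum defining $h_F(y)$ is attained by giving the $l$th entry the weight $F(A_l)-F(A_{l-1})$. Multiplying these weights by $\operatorname{sgn}(y^{(i)})$ gives a cut with $\beta=1$.

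The rates telescope, so $\sum_i\rho_i=F(A_{\|y\|_0})/q$. To draw an index, choose $\zeta$ uniformly in $(0,F(A_{\|y\|_0})]$ and find the least $l$ with $F(A_l)\ge\zeta$ by binary search, as in [8].

Split every update into changes of one $\theta^{(i)}$ by $\pm q$. There are at most $4sT$ of these. We store the boundaries between blocks of equal $m^{(i)}$. Before a unit change, swap $i$ to the appropriate end of its block, say position $l$. The array is then sorted both before and after the change. Consequently, $h_F(y)$ changes by $\pm\alpha q(F(A_l)-F(A_{l-1}))$. □

For example, consider $\sum_J\lambda_J\|x_J\|_{p_J}$ with $\lambda_J\ge0$ and $1\le p_J\le\infty$, where each component lies in at most $\Delta$ groups. Computing each group norm and the outer sum by balanced binary trees gives a network of reach $\mathcal O(\Delta\log(n\Delta))$. The same holds when the groups are squared, or when the outer sum is replaced by a maximum.

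### 5.2 Regularizers Given by Function Values

A finite-difference subgradient costs $n+1$ values of $r$. Under Property 1, a sample needs only $\mathcal O(\log n)$. We take differences at a random point, as in [18]. The next theorem counts evaluations, not running time.

**Theorem 3.** *Let the hypotheses of Corollary 1(c) hold. Suppose that $r$ is finite and $|r(x)-r(x')|\le L\|x-x'\|_\infty$. For every $\varepsilon>0$, there is a method that accesses $r$ only through $\mathcal O(sT\log n)$ function values and satisfies*

$$\mathrm E\,R(T,u)\le\tfrac32DG\sqrt T+\varepsilon .$$

*The number of values does not depend on $L$ or $\varepsilon$.*

*Proof.* Run the lattice variant with the following Step 1. Let $J$ be the support of $y$. After reflecting coordinates, we may assume $y\ge0$. For small $\delta,\gamma>0$, draw $U$ uniformly from $[0,1]^J$, extended by zeros, and put

$$z=y+\delta U,\qquad p_i=\gamma\sum_{l\in J,\,l\le i}e_l,\qquad\hat w^{(i)}=\frac{r(z+p_i)-r(z+p_{i-1})}{\gamma}.$$

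The vector $\hat w$ vanishes outside $J$. It is nonnegative, because $r$ is convex in each component and is smallest when that component is zero. We use $(\hat w,1)$ in place of a cut. Its partial sums telescope, so binary search performs Step 1 with $\mathcal O(\log n)$ values. There are still at most $3sT$ passes.

Let $(w,1)$ be a cut at $z$. It is supported on $J$, and $\|w\|_1\le L$. Put $b(p)=r(z+p)-r(z)-\langle w,p\rangle\ge0$. Then

$$\gamma(\hat w^{(i)}-w^{(i)})=b(p_i)-b(p_{i-1}).$$

With $\psi(x)=r(x+p_i)-r(x)$, we have $|\psi|\le L\gamma$ and

$$b(p_i)\le b(p_i)+b(-p_i)=\psi(z)-\psi(z-p_i).$$

The laws of $z$ and $z-p_i$ have total variation distance at most $n\gamma/\delta$. Hence $\mathrm E\,b(p_i)\le2nL\gamma^2/\delta$, and

$$\mathrm E\|\hat w-w\|_1\le4n^2L\gamma/\delta .$$

Moreover, $\langle w,y-u\rangle\ge r(y)-r(u)-2L\delta$, and $\|y-u\|_\infty\le C:=D+2\alpha GT$. Since $Z\ge1$, the computation in Lemma 4, conditioned also on $U$, gives

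$$\mathrm E\,\xi_j\le2L\delta+4n^2LC\gamma/\delta .$$

Choose $\delta$ and then $\gamma$ so that the right side is at most $\varepsilon/(3sT)$. The rest of the proof of Corollary 1(c) is unchanged. □

### 5.3 Lower Bounds

We use the following consequence of the online matrix-vector (OMv) conjecture [14]. Suppose that a bipartite graph with $d$ vertices on each side is preprocessed in polynomial time. Then $d$ vertex sets arrive online, and each must be tested for independence. For no $\epsilon>0$ can a randomized word-RAM algorithm do this in total time $\mathcal O(d^{3-\epsilon})$ with error probability at most $1/3$.

A *learner* is a randomized word-RAM algorithm that receives a system of constraints defining $\Omega$, together with $T$ and $D$. It may preprocess them in polynomial time. Its memory determines $x_t\in\Omega$, in any representation. It can report a component of $x_t$ and process a linear loss with gradient $-e_i$.

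On every fixed loss sequence, a learner must satisfy $\mathrm E\,R(T,u)\le n^{o(1)}D\sqrt T$ for all $u\in\Omega$ with $\|u\|\le D$. It has *operation time* $\tau$ if up to $T$ losses and $\mathcal O(T)$ reports take total time $\mathcal O(\tau T)$.

**Theorem 4.** *Assume the OMv conjecture, and let $0<\kappa<1/2$.*

*(a) No learner has operation time $\Delta^{1-\kappa}n^{o(1)}$ on all systems of constraints $|x^{(i)}|\le1$ and $|x^{(i)}|+|x^{(j)}|\le1$ in which each variable occurs at most $\Delta$ times.*

*(b) No learner has operation time $\mathcal O(n^{1/2-\kappa})$ on all systems of linear equations and inequalities with at most two variables per constraint and three constraints per variable.*

The systems in (a) have Property 1, and Theorem 2 handles them in time $\mathcal O(\Delta\log n)$ per operation. The systems in (b) have bounded overlap but need not have Property 1. The proof combines an approximate answer with a brute-force correction, in the spirit of [20].

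*Proof.* Given the graph, introduce a variable $x^{(i)}$ for each vertex.

For (a), impose $|x^{(i)}|\le1$ for each vertex and $|x^{(i)}|+|x^{(j)}|\le1$ for each edge. Here $n=2d$ and $\Delta\le d+1$.

For (b), impose $0\le x^{(i)}\le1$ and add $d$ copies of each variable through the equations $z_{i,1}=x^{(i)}/d$ and $z_{i,l+1}=z_{i,l}$. For each edge, require that a copy of one endpoint and a copy of the other sum to at most $1/d$. Different edges use different copies. Here $n=2d+2d^2$.

In both cases, feasible points satisfy $x^{(i)}\le1$, and $x^{(i)}+x^{(j)}\le1$ on edges. The indicator of an independent set extends to a feasible point of norm at most $D=2\sqrt d$. The supposed operation time is at most $d^{1-\kappa+o(1)}$. Put $T=\lceil d^{1+\kappa/2}\rceil$.

Given a nonempty query $A$, feed gradients $-e_i$ with $i$ independent and uniform in $A$. Stop just before a uniformly random iteration $t$, and read off

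$$A'=\{i\in A:x_t^{(i)}\le1/2\}.$$

By feasibility, $A\setminus A'$ is independent. So if $|A'|\le d^{1-\kappa/8}$, inspecting the edges at $A'$ answers the query correctly in time $\mathcal O(d^{2-\kappa/8})$.

Suppose that $A$ is independent, and let $u$ be the feasible point given by its indicator. Then

$$\mathrm E\,R(T,u)=\sum_t\mathrm E\,\frac1{|A|}\sum_{i\in A}(1-x_t^{(i)})\ge\frac{T\,\mathrm E|A'|}{4d}.$$

Hence $\mathrm E|A'|\le d^{1-\kappa/4+o(1)}$. For large $d$, the set $A'$ is therefore small enough with probability at least $1/2$.

Run this test on $\mathcal O(\log d)$ independently preprocessed copies of the learner, undoing their memory changes after each query. If no copy produces a small $A'$, answer that $A$ is not independent. All $d$ answers are correct with probability at least $2/3$. The total time is $d^{3-\kappa/8+o(1)}$, which contradicts the conjecture. □

## 6 Conclusion

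Lazy evaluation does not require a decomposable regularizer. If zeroing a component never increases $r$, then one backward step per gradient nonzero gives the optimal order of expected regret. The running time is determined by the cost of sampling from a cut, which is logarithmic for several widely used structured norms.

The method is randomized, its time bounds are amortized, and we report no numerical experiments. Penalties on differences, such as the fused lasso, lie outside Property 1. Whether a deterministic method can match Theorem 2 remains open.
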